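# Stable Channel Allocation in Dynamic Heterogeneous Networks with Polylogarithmically Many Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a user leaves a heterogeneous ad-hoc network, another user moves to the vacated channel and vacates a second one. The resulting cascade can involve every user. Existing algorithms for stable allocation on $K$ channels move order $K$ users per entry or exit in the worst case, as many as a restart does. We show that such cascades can be avoided for arbitrary preferences. We give an efficient randomized algorithm that keeps the allocation Pareto optimal, and hence stable, with $O(\log^3 K)$ expected channel switches per event. We also prove that some deterministic algorithm needs only $O(\log^6 K)$ amortized switches on every event sequence, including sequences that react to the allocation. In contrast, stability requires $\Omega(\log K)$ switches per event, and maximum throughput requires $\Omega(K)$. With narrowband radios, unknown channel statistics and no global clock, the randomized algorithm restores stability after an exit in $O(\log^4 K)$ expected slots, where the earlier bound is $2K^2(K-1)$.

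## I. Introduction

In an ad-hoc network, users share $K$ channels without a base station. Channel qualities are unknown and differ between users, and simultaneous transmissions on a channel collide. Multi-player multi-armed bandits are the standard model for this setting. Because maximizing total throughput needs heavy signaling, Avner and Mannor [2] and Darak and Hanawal [1] aim instead for a *stable orthogonal configuration* (SOC). In an SOC nobody wants a vacant channel and no two users both want to swap.

The distinctive goal of [1] is to absorb entries and exits without restarting. Their protocol keeps what the users have learned, but it need not keep any part of the allocation. Suppose that $K$ users all rank the channels $1\succ2\succ\dots\succ K$ and the user on channel 1 leaves. The user on channel 2 takes channel 1, the user on channel 3 takes channel 2, and so on until everybody has moved. One well-chosen switch would have sufficed here. With heterogeneous rankings, however, a cheap repair now may force expensive repairs later.

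This raises the question behind restart-free operation: *can stability be maintained by disturbing only a few users, whatever the preferences?* We show that it can. Our contributions are as follows.

- For any event sequence fixed in advance, the *Tilted Serial Dictatorship* (TSD) algorithm maintains a Pareto optimal allocation with $O(\log^3K)$ expected switches at each event. It is also fair to newcomers (Theorem 1).
- There is a deterministic online algorithm with $O(\log^6K)$ amortized switches on every sequence. Users may therefore decide to leave because of the channels they receive (Theorem 2).
- TSD can be run on narrowband radios that learn from bandit feedback. An exit is repaired in $O(\log^4K)$ expected slots (Theorem 3).
- Every algorithm needs $\Omega(\log K)$ switches per event to remain stable, and $\Omega(K)$ to remain optimal (Theorem 4). Stability is thus exponentially cheaper to maintain than optimality, which supports the choice of objective in [1], [2].

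Our users are cooperative. Unlike in [1], [2], a repair may move a user to a channel she likes less. The results are asymptotic, and the constants are not tuned for small networks.

Section II reviews earlier work and Section III gives the model. Sections IV and V treat fixed and adaptive event sequences. Section VI gives the narrowband protocol, Section VII the lower bounds, and Section VIII concludes. The lemmas are proved in the appendix.

## II. Related Work

Entries and exits in homogeneous networks are studied in [4], [5] with regret as the objective. For heterogeneous networks, [3] recomputes an optimal assignment, while [1], [2] return to an SOC through swaps and moves to vacant channels. The bound in [1, Lemma 4] on the time to recover from an exit is $2K^2(K-1)$ slots.

With known rankings, our problem is dynamic house allocation. Serial dictatorship and its uniformly random version are classical [8]. Fleischer and Wang [9] update a maximum-size Pareto optimal matching in linear time. Ghosal, Kunysz and Paluch [10] update a rank-maximal matching with the fewest changes for a single arrival. Bhattacharya et al. [11] maintain a matching of bounded unpopularity, which is in particular Pareto optimal. Their amortized bound on the number of changes is at best linear in the length of the preference lists, which is $K$ here. We know of no earlier $o(K)$ bound for arbitrary rankings, even for SOCs.

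Closest in spirit is the work of Feigenbaum, Kanoria, Lo and Sethuraman [12] on late cancellations in school choice. For two rounds, and under conditions on demand, they show that reversing the lottery minimizes reassignment within their class of mechanisms. We also modify a lottery, but for arbitrary preferences and an unbounded number of rounds. Polylogarithmic recourse is known for maximum-cardinality matching under arrivals [13], a problem without preferences or exits.

**Table I. Channel switches per event for arbitrary rankings**

| Algorithm | Allocation | Event sequence | Switches |
|---|---|---|---|
| dSOC_DN [1] | SOC | any | $K-1$ in the example above |
| Near-popular matching [11] | Pareto optimal | any | $O(K)$ amortized |
| Theorem 1 | Pareto optimal | fixed in advance | $O(\log^3K)$ expected |
| Theorem 2 | Pareto optimal | any | $O(\log^6K)$ amortized |
| Every algorithm (Theorem 4) | SOC | worst case | $\Omega(\log K)$ |
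| Every algorithm (Theorem 4) | maximum throughput | worst case | $\Omega(K)$ |

### A. Borrowed Techniques

Our schedule of recomputations follows the logarithmic method of Bentley and Saxe [14]. Spending a small amount of slack at each level is familiar from list labeling [15]. Obtaining a deterministic algorithm by solving a game goes back to Ben-David et al. [16], and was recently used in a form close to ours in [17]. Bounding the effect of adaptivity by mutual information is an idea from adaptive data analysis [18]. Messages sent through collisions, and coordination by one of the players, appear in [6], [7]. Our logarithmic lower bound uses the bit-reversal sequence, as in Wilber's bound for search trees [19].

## III. Network Model

There are $K\ge2$ channels. User $u$ has mean reward $\mu_{u,k}\in[0,1]$ on channel $k$. Except in Section VI, each user's means are distinct, and her ranking of the channels is given to the algorithm when she enters.

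An *event* is the entry of a new user or the exit of a present one. At most $N\le K$ users are present at a time. If no better bound is known, take $N=K$. Let $L=2^h$ be the least power of two with $L\ge\max(N,2)$.

An *allocation* $\pi$ gives distinct channels to the present users. It is an *SOC* if no user prefers a vacant channel to her own and no two users prefer each other's channels. This is the mutual-consent notion that the protocols of [1], [2] implement. (We do not use the variant based on the sum of ranks that [1] also states.) An allocation is *Pareto optimal* if every other allocation makes some user worse off. A Pareto optimal allocation is an SOC.

An online algorithm outputs an allocation after each event. A *switch* occurs for each user who is present before and after the event and whose channel changes. Put $\pi(u)=\bot$ for absent users and define the metric
$$d(\pi,\pi')=|\{u:\pi(u)\ne\pi'(u)\}|.$$
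The number of switches is at most the distance between consecutive allocations.

A *run* on a set of users starts with all of them *waiting* and all channels *free*. One at a time, the users *pick*: a user takes her best free channel and stops waiting. Runs are internal computations and use no time slots.

Every run ends in a Pareto optimal allocation. Indeed, given another allocation, consider the first picker whose channel differs in it. That other channel was free at her turn, so she likes it less.

## IV. Fixed Event Sequences: Algorithm and Analysis

In this section the initial users, the events and the rankings are arbitrary, but do not depend on the algorithm's coins. The algorithm does not know future events.

### A. TSD Algorithm

If we remove one user and repeat a run in the same order, a vacancy passes from picker to picker. TSD makes a user who wants the vacancy slightly more likely to pick ahead of her old turn. When she does, the vacancy disappears until her old turn comes. That turn is unpredictable, so typically a constant fraction of the remaining users pick in the meantime. The tilt is small enough that the new order is again unpredictable, and the construction can be repeated on it.

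*1) Clocks.* Each user independently draws a *clock*, once. This is a rate-one Poisson process of *rings* on a virtual time axis $[0,\infty)$. Each ring has an independent uniform *mark* in $\{1,\dots,4h\}$. A run goes through the rings in order. At a ring of a waiting user, she picks if the mark is at most her current *threshold*. In a *root run*, every threshold is $2h$.

*2) Derived runs.* Consider an old run and a new run executed side by side. At any moment, a user waiting in both is *shared*, and a user waiting in exactly one is *lone*. For a shared user $u$, put $\sigma(u)=+1$, $0$ or $-1$ according as her best free channel in the new run is better than, equal to, or worse than her best free channel in the old run.

> **Subroutine 1: Derive$(R,U')$**
>
> Replay the old run $R$ alongside a new run on $U'$, using the same clocks. Just before each ring, the threshold of a user $u$ waiting in the new run is
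> $$\theta'(u)=\begin{cases}\theta(u)+\sigma(u)&\text{if $u$ is shared,}\\ 2h&\text{otherwise,}\end{cases}$$
> where $\theta(u)$ is her current threshold in $R$. Return the new run.

*3) Schedule.* For an integer $a\ge1$, let $2^{\nu(a)}$ be the largest power of two dividing $a$. The *parent* of $a$ is $a^-=a-2^{\nu(a)}$.

> **Algorithm 1: TSD**
>
> 1. Draw $a_0$ uniformly from $\{0,\dots,L-1\}$. Let $U_a$ be the initial user set for $0\le a\le a_0$, and let $U_{a_0+i}$ be the user set after event $i$.
> 2. If $L$ divides $a$, let $R_a$ be the root run on $U_a$. Otherwise let $R_a=\mathrm{Derive}(R_{a^-},U_a)$.
> 3. Start from the allocation of $R_{a_0}$. After event $i$, output the allocation of $R_{a_0+i}$.

Write $\pi_a$ for the allocation of $R_a$. The number of derivations separating $R_a$ from a root run is the number of ones in the binary expansion of $a\bmod L$, which is at most $h$. Therefore
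$$\text{all thresholds lie in }[h,3h].\tag{1}$$
A clock is thus needed only up to its first mark that is at most $h$, which takes four rings on average. Computing $R_a$ means simulating at most $h+1$ runs on at most $2L$ users, so it takes expected polynomial time.

### B. Analysis

**Theorem 1.** *For any initial users and any fixed sequence of events, TSD has the following properties.*

1. *Every allocation is Pareto optimal, and hence an SOC.*
2. *At each event, the expected number of switches is at most $10h^2(h+2)+1=O(\log^3N)$.*
3. *Whenever $n$ users are present, each of them holds one of her $k$ best channels with probability at least $k/(3n)$, for every $k\le n$.*

When all rankings agree, no algorithm can guarantee more than $k/n$ in part 3.

The proof uses two lemmas. For two runs executed side by side, with waiting sets $W,W'$ and free sets $F,F'$, define the *discrepancy*
$$D=|W\triangle W'|+|F\triangle F'|.$$
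A *step* contains at most one pick in each run. We classify picks by the state before the step.

- A shared user *splits* if she picks in exactly one run. The split is *good* if her best free channel in that run is strictly better than in the other run. Otherwise it is *bad*.
- A shared user *mismatches* if she picks in both runs and $\sigma(u)\neq0$.

**Lemma 1.** *In any step, $D$ increases by at most twice the number of bad splits.*

**Lemma 2.** *Fix $a_0$ and an index $a$ not divisible by $L$. Then*
$$\mathbb E\,d(\pi_{a^-},\pi_a)\le10h(h+2)\,|U_{a^-}\triangle U_a|.$$

*Proof of Theorem 1.* Part 1 holds for every run.

For part 2, fix an event $i$, condition on $a_0$, and put $a=a_0+i$. Suppose that $\nu(a)=j<h$. Taking parents repeatedly from $a-1$ gives
$$a-1,\ a-2,\ a-4,\ \dots,\ a-2^j=a^-.$$
So $a-1$ and $a$ are joined by parent links whose index differences sum to
$$(2^j-1)+2^j<2^{j+1}.\tag{2}$$
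Along a link with index difference $b$, the user sets differ in at most $b$ users. Lemma 2 and the triangle inequality bound the expected number of switches by $10h(h+2)2^{j+1}$.

Now $a$ is uniform modulo $L$, so $\nu(a)=j$ has probability $2^{-j-1}$ for each $j<h$. With the remaining probability $1/L$, there are at most $N\le L$ switches. Summing over these cases proves part 2.

For part 3, merge the clocks of the users in $R_a$ and its ancestors. Given the earlier rings, the owner and mark of the next ring are uniform, and the thresholds are determined. By (1), when $r$ users are waiting, each is the next picker with probability at least $1/(3r)$. A given user therefore misses the first $k$ picks with probability at most
$$\prod_{t=0}^{k-1}\Big(1-\frac1{3(n-t)}\Big)\le\prod_{t=0}^{k-1}\Big(1-\frac1{3n-t}\Big)=1-\frac{k}{3n}.$$
Each of the first $k$ pickers gets one of her $k$ best channels. ∎

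## V. Adaptive Event Sequences: Algorithm and Analysis

Theorem 1 does not apply if events depend on earlier allocations. Such events reveal information about the clocks, and the order of picks may become predictable. We handle this by observing that an exit reveals only $O(\log N)$ bits. A newcomer's ranking can reveal much more, so in this section newcomers pick after older users.

### A. The Block Game

Start with at most $L$ users and any allocation, and play $L$ rounds. In each round an adversary chooses a legal event, and the algorithm replies with a Pareto optimal allocation. The cost is the total number of switches.

This is a finite zero-sum game of perfect information. By backward induction it has a value $v$, and both sides have optimal deterministic strategies. Our deterministic algorithm plays an optimal strategy. We do not claim that this strategy can be computed efficiently.

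To bound $v$, fix an optimal deterministic adversary. It forces cost at least $v$ whatever the replies are. It therefore suffices to construct random replies, *tailored to this adversary*, with small expected cost. All probabilities below refer to the play against it.

### B. Scripts

Put
$$m=2L,\qquad \lambda=\frac1{8h},\qquad T=\lceil4m\ln m\rceil.$$
Give the initial users labels in $\{1,\dots,L\}$, and give label $L+i$ to a user who enters at event $i$. Let $e_i=0$ if event $i$ is an entry, and otherwise let $e_i$ be the label of the leaving user. Put $Z_i=(e_1,\dots,e_i)$. It determines the set $U_i$ of labels present after event $i$, but it records no rankings.

Let $0=i_0<i_1<\dots<i_\ell=i$ be the chain of parents of $i$. Its *depth* $\ell$ is at most $h$. Group $0$ consists of the initial users. For $1\le g\le\ell$, group $g$ consists of the users who entered at events in $(i_{g-1},i_g]$.

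A *script* $X^i$ describes a run on $U_i$ in stages $g=0,\dots,\ell$.

- Stage $g$ begins with a *header* that lists the rankings of all of group $g$, including members who have left. Then come $T$ steps.
- A user is *eligible* at a step if she is waiting and belongs to the current group.
- The symbol at each step is either $\varnothing$ or an eligible user, who then picks.
- Users still waiting after the last stage are *leftovers*. They pick in order of label.

The pair $(Z_i,X^i)$ determines a Pareto optimal allocation $\pi_i$. For $i\ge1$, this is the reply to event $i$.

A stage is *fresh* if at each step, using new coins, every eligible user is chosen with probability $1/(2m)$ and $\varnothing$ takes the remaining probability. The script $X^0$ is a single fresh stage.

For $i\ge1$, put $j=i^-$, $X=X^j$ and $X'=X^i$. Let $X_s$ be the symbol at step $s$, and let $X_{<s}$ be everything before it, including headers. Define
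$$p_x=\Pr(X_s=x\mid Z_j,X_{<s}),\qquad q_x=\Pr(X_s=x\mid Z_i,X_{<s}).$$
These conditional laws are determined by the adversary and by the rules for earlier scripts. For $u$ eligible in $X$, let $\bar q_u$ be the point of $[p_u-\lambda/m,\ p_u+\lambda/m]$ nearest to $q_u$.

> **Subroutine 2: Construction of $X'$ from $X$**
>
> 1. Go through the stages of $X$, copying the headers. At step $s$, for each $u$ eligible in $X'$, put
> $$p'_u=\begin{cases}\bar q_u+\sigma(u)\lambda/m&\text{if $u$ is shared,}\\ 1/(2m)&\text{otherwise.}\end{cases}$$
> Give the remaining probability to $\varnothing$.
> 2. Take a maximal coupling of $q$ and $p'$, so that both symbols equal $x$ with probability $\min(q_x,p'_x)$. Using new coins, draw $X'_s$ from this coupling conditionally on the realized $X_s$.
> 3. After these *copied stages*, append a fresh stage for the users who entered at events in $(j,i]$.

### C. Analysis

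**Theorem 2.** *There is a deterministic online algorithm that, starting from the empty network, keeps the allocation Pareto optimal and makes $O(M\log^6N)$ switches on every sequence of $M$ events.*

The proof uses three lemmas. The first also shows that $p'$ is a probability distribution.

**Lemma 3.** *Let $i$ have depth $\ell$. Given $Z_i$ and any prefix of $X^i$ ending just before a step, each eligible user is the next symbol with probability in*
$$I_\ell=\Big[\frac{1/2-2\ell\lambda}{m},\ \frac{1/2+2\ell\lambda}{m}\Big]\subseteq\Big[\frac1{4m},\frac3{4m}\Big].$$
*The numbers $\bar q_u$ and $p'_u$ assigned to eligible users in constructing $X^i$ also lie in $I_\ell$. The expected number of leftovers of $X^i$ is at most $1$.*

**Lemma 4.** *Put $b=i-i^-$ and $\eta_s=\sum_u|q_u-\bar q_u|$, where $u$ ranges over the users eligible in $X$ at step $s$. Then*
$$\sum_s\mathbb E\,\eta_s\le\Xi:=\frac{2b\ln(m+1)}{\lambda}.$$

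**Lemma 5.** *With $b=i-i^-$, we have $\mathbb E\,d(\pi_{i^-},\pi_i)=O(bh^5)$, with an absolute constant.*

*Proof of Theorem 2.* As in (2), the indices $i-1$ and $i$ are joined by parent links whose differences sum to less than $2^{\nu(i)+1}$. Moreover,
$$\sum_{i=1}^L2^{\nu(i)+1}=(h+2)L.$$
The starting allocation is within distance $L$ of $\pi_0$. By Lemma 5 and the triangle inequality, the replies have expected cost $O(Lh^6)$. Hence $v=O(Lh^6)$.

This argument used only that the block length is a power of two, at least $2$, and at least the number of users present at the start of the block. Divide the events into blocks of lengths $2,4,\dots,L,L,L,\dots$, each of which satisfies this condition, and play optimally in each. The blocks that meet the first $M$ events have total length at most $2M$. An unfinished block costs at most the value of its game, since it can be completed and costs are nonnegative. The total cost is $O(Mh^6)$. ∎

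### D. More Users than Channels

If $N>K$, append $N-K$ virtual channels, meaning silence, to the bottom of every ranking. Theorems 1 and 2 then apply with the same bounds in terms of $N$. A change in a user's ranking can be treated as an exit followed by an entry.

## VI. Narrowband Network: Algorithm and Analysis

We now use the radio model of [1]. In each slot, a user either transmits on one channel or senses one channel. A transmitting user detects collisions. If there is no collision, she observes an independent reward in $[0,1]$ with mean $\mu_{u,k}$. Users share slot boundaries and know $K$ and two parameters $\varepsilon,\delta\in(0,1)$. They have no identifiers or global clock, and they do not know the means or the number of users.

The network starts empty, and the order of events is fixed in advance. As in [1, Lemmas 3 and 4], no event begins while another is being handled. As in [1], a leaving user may delay her exit, here until she has finished signaling.

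An allocation is an *$\varepsilon$-SOC* if no move to a vacant channel and no swap gains more than $\varepsilon$ for each participant. If every user's means differ pairwise by more than $\varepsilon$, an $\varepsilon$-SOC is an SOC.

### A. Signaling

Between events, every user transmits on her allocated channel. To *call* the user on channel $k$, the caller transmits once on $k$. The owner detects the collision and starts sensing $k$. The two then exchange messages of agreed formats on $k$, with transmission meaning 1 and silence meaning 0. Only one call takes place at a time, so an exchange of $B\ge1$ bits takes $O(B)$ slots.

One user is the *keeper*. She holds her top-ranked channel, whose index everybody knows. She stores the rankings and runs TSD for the other users on the other $K-1$ channels.

*1) Entry.* The newcomer senses each channel once. She then takes
$$S=\lceil2\varepsilon^{-2}\ln(2K^2/\delta)\rceil$$
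samples from each channel. If a channel is occupied, she first calls its owner, who reports the keeper's channel and stays silent for $S$ slots. She ranks the channels by empirical mean, breaking ties by index, and sends the ranking to the keeper. If the network was empty, she becomes the keeper.

*2) Exit.* A user other than the keeper calls the keeper, reports her own channel and leaves.

*3) Repair.* The keeper computes the next allocation. She sends each user whose channel changes, including a newcomer, the new channel and the number of slots until the last of these messages ends. The newcomer is answered within her own call. All of these users then move together.

*4) Handover.* If an entry brings the number of users to $n$, the newcomer becomes the keeper with probability $1/n$. A leaving keeper chooses her successor uniformly among the remaining users, if there are any. In both cases the following replaces step 3.

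The old keeper gives the successor her top-ranked channel and lets the others pick in a uniformly random order. She announces the new channels, and the successor's channel, to all users as in step 3. After they have moved, she *transfers* the order and the rankings to the successor. The successor starts a new copy of TSD, drawing the clocks conditionally on the root run having that order. Since the order is uniform, the clocks have their prescribed law.

### B. Analysis

**Theorem 3.** *For each event, the protocol has the following guarantees.*

1. *The new allocation is an $\varepsilon$-SOC with probability at least $1-\delta$.*
2. *The expected number of switches is $O(\log^3K)$.*
3. *The expected number of slots until the new allocation is in use is $O(\log^4K)$ for an exit and $O(K\varepsilon^{-2}\log(K/\delta))$ for an entry.*
4. *The transfer, if any, involves two users and changes no channel. It adds $O(K\log K)$ slots in expectation.*

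*Proof.* By Hoeffding's inequality, each estimate errs by more than $\varepsilon/2$ with probability at most $\delta/K^2$. So with probability at least $1-\delta$, no estimate of a present user does. In that case, every true gain of more than $\varepsilon$ is an improvement in the reported ranking. The allocation comes from a run on the reported rankings in which the keeper picks first. This proves part 1.

By induction on the events, the keeper is uniform among the present users. An event therefore causes a handover with probability at most $1/n$, where $n$ is the larger of the user counts before and after it.

Each ranking depends only on that user's first $S$ rewards from each channel. The rankings and the sequence of keepers are thus independent of the coins of TSD. Condition on both. Between handovers, TSD faces a fixed event sequence, so Theorem 1 gives $O(\log^3K)$ expected switches at each event without a handover. A handover causes at most $n$ switches and $n$ announcements, which adds $O(1)$ of each in expectation. This proves part 2.

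An exit report and each announcement have $O(\log K)$ bits, which gives the bound for an exit. An entry uses a further $O(KS+K\log K)=O(KS)$ slots. This proves part 3. A transfer has $O(nK\log K)$ bits and occurs with probability at most $1/n$, which proves part 4. ∎

## VII. Lower Bounds

Both bounds below hold even for a centralized algorithm that knows all means and all future events. The second is the standard alternating-path example, included for comparison.

**Theorem 4.**

1. *Let $r\ge2$ and $K\ge2^{r+1}$. There is an event sequence, with fewer than $2^r$ users at a time, on which every sequence of SOCs has at least $(r-1)/2$ switches per event in the long run. In particular, $\frac12\log_2K-O(1)$ switches per event are necessary.*
2. *There is an event sequence on which maintaining maximum total throughput takes at least $(K-1)/2$ switches per event in the long run.*

*Proof.* For part 1, put $n=2^r$. Identify $n-1$ channels with the internal nodes of a complete binary tree with $n$ leaves, and call $n$ further channels *spare*. A user of *type* $x$, where $x$ is a leaf, ranks the ancestors of $x$ first, from the parent up to the root. She ranks the spare channels next and all other channels last.

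For a leaf $z$, let $Q_z$ be a population with one user of each type other than $z$. Consider an SOC for $Q_z$. Some spare channel is vacant, so every user holds an ancestor of her type or a spare channel.

Let $w$ be an internal node with $2^k$ leaves below it. At least $2^k-1$ users have types below $w$, while only $2^k-2$ channels lie strictly below $w$. One of these users therefore holds $w$ or prefers it to her channel. Hence every internal node is occupied, by a user whose type lies below it.

Suppose now that $z$ lies below $w$. The child subtree of $w$ containing $z$ has $2^{k-1}-1$ users and equally many channels, and these users fill those channels. So *the holder of $w$ comes from the child subtree that does not contain $z$.*

Let $z_t$ be the leaf reached from the root by reading the lowest $r$ binary digits of $t$, least significant first. Build $Q_{z_0}$ with $n-1$ entries. Pass from $Q_{z_t}$ to $Q_{z_{t+1}}$ by the exit of the user of type $z_{t+1}$ and the entry of a user of type $z_t$.

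The paths from the root to $z_0,\dots,z_{M-1}$ make $Mr$ visits to internal nodes. Successive visits to a node continue to opposite children, so its holder changes between them. There are thus at least $Mr-(n-1)$ changes of holder. Each needs its own switch or entry, and there are $M-1$ entries after the set-up. This gives at least $M(r-1)-n+2$ switches in $2M+n-3$ events. Letting $M\to\infty$ proves part 1.

For part 2, take $K-1$ permanent users, where user $u$ has mean $1/2$ on channels $u$ and $u+1$ and mean $0$ elsewhere. Two kinds of visitor alternately enter and leave. The first has mean $1$ on channel $1$, the second has mean $1$ on channel $K$, and both have mean $0$ elsewhere.

With the first visitor present, the unique optimum puts every $u$ on $u+1$. With the second, it puts every $u$ on $u$. So $K-1$ users switch every two events. In both cases any other allocation loses at least $1/2$, so the ties among the means can be removed by a small perturbation. ∎

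## VIII. Conclusions

The worst-case cost of keeping a heterogeneous network stable is polylogarithmic in its size. It lies between $\Omega(\log K)$ and $O(\log^3K)$ switches per event for fixed event sequences, and it is at most $O(\log^6K)$ for arbitrary ones. The upper bounds give full Pareto optimality and apply to any house allocation problem with strict preferences.

Several questions remain open. One is the exact power of the logarithm. Another is whether the guarantee of Theorem 2 can be achieved in polynomial time. Our bounds are expected or amortized, and a rare event may still move many users, so a bound for every single event would be valuable. Finally, we do not know whether polylogarithmically many switches suffice when no user may ever be moved to a worse channel.

## Appendix

### Proof of Lemma 1

A pick in one run changes each of the two terms of $D$ by one, so a bad split adds at most $2$. The other cases add nothing:

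- A pick by a lone user lowers $|W\triangle W'|$.
- In a good split, the user takes a channel that she prefers to every free channel of the other run. That channel is not free there, so $|F\triangle F'|$ drops.
- If a shared user with $\sigma(u)=0$ picks in both runs, the same user and the same channel are removed from both.
- A mismatch is a good split followed by a pick of the now lone user.

If different users pick in the two runs, process their picks one after the other. The first pick does not change whether the second user is lone, or which channel she takes. It also frees no channel. The bounds above therefore apply to both picks. ∎

### Proof of Lemma 2

Put $b=|U_{a^-}\triangle U_a|$. If $b=0$ the two runs coincide, so assume $b\ge1$.

Let $V$ be the set of users in $R_a$ and its ancestors back to the root run. In this proof put $m=|V|$, so that $b\le m\le2L$. Merging the clocks of $V$ gives an i.i.d. uniform sequence of pairs (owner, mark) in $V\times\{1,\dots,4h\}$. Treat ring $s$ as step $s$. The states and thresholds of all these runs before step $s$ are determined by the first $s-1$ pairs.

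*The discrepancy stays at most $b$.* If $\sigma(u)=0$, the two thresholds of a shared user are equal, and she cannot split. Otherwise her threshold is larger by one in the run where her best free channel is better. All splits are therefore good. Initially $D=b$, so by Lemma 1 there are never more than $b$ lone users.

*Splits are few.* A user who has had a mark at most $h$ waits in neither run, by (1). The expected number of lone users before step $s$ is therefore at most
$$\min\{b,\ m(1-\tfrac1{4m})^{s-1}\}.$$
Given the past, each lone user picks at step $s$ with probability at most $3/(4m)$.

Let $A$ be the number of splits. Each split creates one lone user, and every lone user eventually picks. So there are exactly $b+A$ picks by lone users. Using the first bound in the minimum for $s\le s_0=\lceil4m\ln(m/b)\rceil$ and the second for $s>s_0$, we get
$$b+\mathbb EA\le\frac3{4m}\,(bs_0+4mb)\le3b\ln\frac mb+\frac{15}4b.$$
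Hence $\mathbb EA\le3b(1+\ln m)\le3b(h+2)$.

*Mismatches are charged to splits.* Let $J$ be the number of mismatches. Given the past, a shared user with $\sigma(u)\ne0$ splits at the next step with probability exactly $1/(4hm)$. She splits or mismatches with probability at most $3h/(4hm)$. Summing over users and steps gives
$$\mathbb E(A+J)\le3h\,\mathbb EA.$$

A user of both runs who neither splits nor mismatches gets the same channel in both. Therefore
$$\mathbb E\,d(\pi_{a^-},\pi_a)\le b+9h(h+2)b\le10h(h+2)b.\qquad∎$$

### Proof of Lemma 3

We use induction on $i$. In a fresh stage the probability is $1/(2m)$ whatever came before. This covers $X^0$ and the last stage of every script.

Consider a step $s$ of a copied stage. The parent has depth $\ell-1$, so $p_u\in I_{\ell-1}$ for each $u$ eligible in $X$. Passing to $\bar q_u$ and then to $p'_u$ changes this number by at most $\lambda/m$ each time. Thus $\bar q_u,p'_u\in I_\ell$, and $1/(2m)\in I_\ell$ as well. In particular, $\sum_up'_u\le3/4$.

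Let $\mathcal F_s$ be generated by $Z_i$, $X_{<s}$ and $X'_{<s}$. The prefix $X'_{<s}$ is a function of $(Z_i,X_{<s})$ and of coins independent of $(Z_i,X)$. Here it matters that the newest group's rankings do not appear in the copied stages. So $X_s$ has law $q$ given $\mathcal F_s$, and consequently
$$\text{given }\mathcal F_s,\ \ (X_s,X'_s)\text{ is a maximal coupling of $q$ and $p'$.}\tag{3}$$
Eligibility in $X'$ is determined by $(Z_i,X'_{<s})$. Averaging $p'_u$ given these variables proves the first claim.

Finally, a user of $U_i$ is eligible throughout her stage until she picks. She is thus a leftover with probability at most $(1-\frac1{4m})^T\le1/m$, and there are at most $m$ users. ∎

### Proof of Lemma 4

The vector $Z_i$ extends $Z_j$ by $b$ symbols, each with at most $m+1$ values. Apply the chain rule for mutual information along $X$, and drop the nonnegative terms of the headers. This gives
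$$\sum_s\mathbb E\,\mathrm{KL}(q\,\|\,p)\le I(X;Z_i\mid Z_j)\le b\ln(m+1).$$

Write $\mathrm{KL}(q\|p)=\sum_x\phi_x$, where $\phi_x=q_x\ln(q_x/p_x)-q_x+p_x\ge0$. For an eligible user $u$, Taylor's theorem gives
$$\phi_u\ge\frac{(q_u-p_u)^2}{2\max(p_u,q_u)}.$$

Suppose that $q_u\ne\bar q_u$, and put $y=|q_u-p_u|$, so that $y>\lambda/m$. By Lemma 3 and $\lambda\le1/8$,
$$\max(p_u,q_u)\le\frac3{4m}+y\le\frac y\lambda.$$
Thus $\phi_u\ge\lambda y/2\ge\lambda|q_u-\bar q_u|/2$. Summing over users and steps proves the lemma. ∎

### Proof of Lemma 5

Execute the runs of $X$ and $X'$ side by side through the copied stages, which have at most $hT$ steps. Let $A$ and $J$ count the splits and mismatches in these stages, and let $D_s$ be the discrepancy before step $s$. Note that $b\le\Xi=O(bh^2)$ and $T/m=O(h)$.

*Discrepancy.* By (3), given $\mathcal F_s$, an eligible shared user picks only in $X$ with probability $(q_u-p'_u)_+$. She picks only in $X'$ with probability $(p'_u-q_u)_+$.

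- If $\sigma(u)=+1$, only the first outcome is bad, and $p'_u\ge\bar q_u$.
- If $\sigma(u)=-1$, only the second outcome is bad, and $p'_u\le\bar q_u$.
- If $\sigma(u)=0$, both outcomes are bad, and $p'_u=\bar q_u$.

In each case a bad split has probability at most $|q_u-\bar q_u|$. The initial discrepancy is $|U_j\triangle U_i|\le b$. Lemmas 1 and 4 therefore give, for every $s$,
$$\mathbb ED_s\le b+2\Xi\le3\Xi.$$

*Splits.* Given $\mathcal F_s$, an eligible lone user of $X'$ picks with probability $1/(2m)$. An eligible lone user of $X$ picks with probability $q_u\le1/m+|q_u-\bar q_u|$. The expected number of picks by lone users is thus at most
$$\sum_s\mathbb E\Big(\frac{D_s}m+\eta_s\Big)\le\frac{3\Xi hT}m+\Xi=O(bh^4).$$
A user splits at most once, and she belongs to the group of a copied stage. Afterwards she either picks as a lone user in that stage or is a leftover of one script. Each script has at most one leftover in expectation, by Lemma 3. Hence $\mathbb EA=O(bh^4)$.

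*Mismatches.* An eligible shared user with $\sigma(u)\ne0$ mismatches with conditional probability
$$\min(q_u,p'_u)\le\frac1m=\frac{|p'_u-\bar q_u|}\lambda\le\frac{|p'_u-q_u|+|q_u-\bar q_u|}\lambda.$$
Here $|p'_u-q_u|$ is her conditional probability of splitting. Summing over users and steps gives
$$\mathbb EJ\le\frac{\mathbb EA+\Xi}\lambda=O(bh^5).$$

A user of $U_j\cap U_i$ gets the same channel in both runs unless she splits, mismatches or is a leftover of both scripts. Therefore
$$\mathbb E\,d(\pi_j,\pi_i)\le b+\mathbb EA+\mathbb EJ+1=O(bh^5).\qquad∎$$
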